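# A g-null paradox caused by independent priors in the Bayesian survival g-formula, and a shared-tree remedy

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayesian g-formula estimates causal survival curves by fitting hazard and confounder models under independent priors and simulating forward. Flexible priors are meant to protect it from the g-null paradox. We show that prior independence creates a paradox of its own. Consider two-period randomized trials with $n$ individuals and $p\ge n^\delta$ binary baseline covariates that act through a tree with $s$ leaves, where $s$ exceeds a constant depending on $\delta$ and $s\log p=o(n)$. Take any g-formula that fits its confounder model without the final outcome and learns the hazards at Hellinger rate $n^{-1/4}$. Along some sequence of such trials satisfying the sharp null, its posterior settles on a spurious effect of order at least $(s\log p/n)^{1/2}$, and this order is sharp. For independent Bayesian Additive Regression Trees (BART) priors, false rejection also occurs under one fixed law with one baseline covariate, along a subsequence of sample sizes. We then place all component models on a single random tree. Assume a fixed number of periods, finite-valued time-varying confounders, positivity, and approximation by trees with $s\log(np)=o(n^{1/2})$. The uncorrected posterior for the causal survival curves then satisfies a uniform and efficient Bernstein–von Mises theorem.

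## 1 Introduction

When treatments and confounders influence each other over time, the survival curve under a sustained treatment strategy is identified by the g-formula (Robins, 1986). Its usual implementation fits one model for the hazard and another for the confounders, and then simulates counterfactual histories. Robins and Wasserman (1997) found that standard parametric choices for these models can be incompatible with the null hypothesis of no effect, so that a true null is rejected with probability tending to one. This g-null paradox is understood as a form of misspecification. McGrath et al. (2022) accordingly advise against overly parsimonious models, while noting simulation evidence that machine learning alone may not solve the problem.

Building on Keil et al. (2018), Chen, Hu and Li (2024) give the component models independent BART priors. They also supply longitudinal balancing scores as covariates, a device that has been described as a Bayesian analog of double robustness. They leave open whether the resulting inference is valid in the frequentist sense.

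Results for a time-fixed treatment give some reason for optimism. Priors that ignore the propensity score can fail badly (Robins and Ritov, 1997; Ritov et al., 2014; Linero, 2024), and the accepted repair is to let the outcome prior depend on that score (Hahn et al., 2020; Ray and van der Vaart, 2020). By this reasoning a completely randomized trial should be harmless, because every score is a known constant.

Our first contribution shows that this reasoning fails with two periods. In high dimensions, any g-formula that learns the hazards well and fits the confounder model without the outcome can be made to reject a true sharp null in such a trial. We place no other condition on the confounder model. A companion theorem, which requires rate conditions on all components, gives an error of the same order when the final hazard is bounded away from zero and one. For BART we verify the conditions of the first theorem, and we also exhibit a fixed low-dimensional law at which coverage tends to zero along a subsequence.

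The closest negative results concern plug-in estimation. Bickel and Ritov (2003) and Ritov et al. (2014) show that a rate-optimal function estimator cannot be root-$n$ consistent for all linear functionals. That conflict disappears if one gives up the optimal rate, whereas our first theorem also covers undersmoothed and inconsistent confounder models. Linero and Zhang (2025) discuss a related regularization bias in mediation analysis with tree ensembles. Our examples use a feature that is strong in one regression and weak in another, a configuration familiar from post-selection inference (Belloni et al., 2014).

Our second contribution is a Bayesian g-formula with valid and efficient inference, for finite-valued time-varying confounders and laws that small trees approximate well. Recent work obtains such guarantees by correcting posterior draws with an influence function (Yiu et al., 2025; Breunig et al., 2025; Schmidt and Wikle, 2026). We show that no correction is needed when the outcome, confounder, treatment and censoring models share one tree. Shared trees are due to Linero et al. (2020), and dependent priors for confounder selection to Wang et al. (2012). Castillo and Rousseau (2015) and Ročková (2020) prove Bernstein–von Mises theorems for random partitions in density estimation and regression.

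Section 2 introduces the notation. Section 3 presents the general lower bounds, and Section 4 treats BART and the shared tree. Section 5 discusses the scope of the results. All proofs are in the Appendix.

## 2 Notation, assumptions and modular g-formulas

### 2.1 Notation and setup

We observe $n$ independent individuals with common law $P$ over a fixed number $T$ of periods, and write $\mathcal O$ for the data. Confounders, binary treatment, censoring status and event status are recorded in the order $L_t\to A_t\to C_{t+1}\to Y_{t+1}$. The baseline vector is $X=L_0\in\mathbb R^p$, and $L_t$ takes values in a fixed finite set for $t\ge1$. The record $Z$ after baseline therefore lies in a finite set of some size $M$. Let $\theta_P(x)$ be the law of $Z$ given $X=x$.

A tree partitions $\mathbb R^p$ by recursive splits of the form $x_j\le c$. The dimension $p$ and the tree size $s$ may depend on $n$. Stochastic orders refer to the joint law of the data and one posterior draw. They hold *uniformly* over a class if they hold along every sequence of laws in it.

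### 2.2 Treatment strategies and causal estimands

A strategy $g$ assigns $A_t$ as a function of $L_1,\ldots,L_t$ and earlier treatments. Fix $g$ and a horizon $t^*\le T$.

For $0\le t<t^*$, a *node* $v$ is the event that an individual has followed $g$ before period $t$, is uncensored and event-free, and has given values of $L_1,\ldots,L_t$. The root $o$ is the sure event. Let $v^*\subseteq v$ require in addition that $A_t$ agrees with $g$ and $C_{t+1}=0$. The *children* of $v$ partition $v^*$. The child $u$ with $Y_{t+1}=1$ is terminal and has value $V_u=1$. The other children are nodes of period $t+1$, except that when $t+1=t^*$ they form one terminal child of value $0$.

For a law $\theta$ of $Z$, put

$$
e_v=\theta(v^*\mid v),\qquad V_v=\sum_{u}\theta(u\mid v^*)V_u,\qquad \Gamma(\theta)=V_o, \tag{1}
$$

where $u$ runs over the children of $v$. We set $e_v=1$ if $v$ is null, and take the law of the child to be uniform if $v^*$ is null. The quantity $e_v$ is the longitudinal joint score of Chen et al. (2024).

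**Assumption 1** (*Positivity*). For a fixed $\eta>0$, all scores $e_v$ of $\theta_P(x)$ are at least $\eta$, for every $x$ and every strategy considered.

Under consistency, sequential ignorability and Assumption 1, the counterfactual risk is $\mathbb E(Y^g_{t^*})=\psi(P)=\mathbb E\,\Gamma\{\theta_P(X)\}$ (Robins, 1986). The *sharp null* states that no individual's event time depends on treatment.

Define functions of $Z$ by $\phi_u=\mathbf 1_uV_u$ for terminal $u$, and

$$
\phi_v=\mathbf 1_vV_v+e_v^{-1}\Big(\sum_u\phi_u-\mathbf 1_{v^*}V_v\Big),\qquad \phi_\theta=\phi_o. \tag{2}
$$

With $\phi_P(X,Z)=\phi_{\theta_P(X)}(Z)$, the nonparametric efficient influence function is $\phi_P-\psi(P)$ (see Bang and Robins, 2005).

### 2.3 Modular g-formulas in a randomized trial

Our lower bounds need only the following design, which we call a *trial*. There are two periods, no censoring, and no events in the first period. The treatments $A=A_0$ and $A_1$ are fair coin tosses, and $L=L_1\in\{-1,1\}$. We write $Y=Y_2$. Every joint score equals $1/2$. The estimand $\Delta(P)$ is the risk under "always treat" minus the risk under "never treat". A difference of two sample proportions estimates it with error $O_P(n^{-1/2})$ in every trial.

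The component models are the hazards $\lambda_1(x,a_0)$ and $\lambda_2(x,a_0,l,a_1)$, and the confounder mean $f(x,a_0)\in[-1,1]$. A subscript $P$ marks true values. A draw of the components gives the draw

$$
\begin{aligned}
\Delta&=\sum_{i=1}^n\omega_i\{G(X_i,1)-G(X_i,0)\},\\
G(x,a)&=\lambda_1(x,a)+\{1-\lambda_1(x,a)\}\sum_{l=\pm1}\frac{1+lf(x,a)}2\,\lambda_2(x,a,l,a).
\end{aligned} \tag{3}
$$

The weights are either $\omega_i=1/n$ or Bayesian bootstrap weights drawn independently of everything else (Rubin, 1981).

We call the g-formula *modular* if the draw of $f$ is generated without using the final outcomes $Y_i$. Every Bayesian g-formula with independent component priors is modular. It remains so when the confounder prior depends on true or estimated joint scores.

For a function $u(x,w)$, where $w$ collects the non-baseline arguments, let $\|u\|_n^2=n^{-1}\sum_i\sum_wu(X_i,w)^2$. The empirical Hellinger distance between hazards is given by

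$$
d_n^2(\lambda,\lambda')=\|\sqrt\lambda-\sqrt{\lambda'}\|_n^2+\|\sqrt{1-\lambda}-\sqrt{1-\lambda'}\|_n^2 .
$$

## 3 A g-null paradox for a general class of g-formulas

Let $\mathcal R_n$ be the class of trials in which $X$ is uniform on $\{-1,1\}^p$, $|f_P|\le1/2$, and $\theta_P(x)$ is constant on the leaves of a tree with at most $s$ leaves. Put

$$
r_n=(s\log p/n)^{1/2}.
$$

**Assumption 2** (*Dimension*). For a fixed $\delta>0$, we have $p\ge n^\delta$, $s\ge4^{\lceil5/\delta\rceil}$ and $r_n\to0$.

**Assumption 3** (*Learning the hazards*). Uniformly over $\mathcal R_n$, $d_n(\lambda_t,\lambda_{t,P})=o_P(r_n^{1/2})$ for $t=1,2$.

Assumption 2 allows $p$ to be far smaller than $n$, and allows $s$ to be constant. Assumption 3 follows from contraction at rate $n^{-1/4}$. It holds trivially if the true hazards are revealed to the analyst.

**Theorem 1.** *Under Assumption 2, there is $c=c(\delta)>0$ with the following property. For every modular g-formula satisfying Assumption 3, there are trials $P_n\in\mathcal R_n$ satisfying the sharp null such that*

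$$
\Pi(\Delta\le-c\,r_n\mid\mathcal O)\to1\quad\text{in }P_n\text{-probability}.
$$

*In particular, equal-tailed credible intervals of any fixed level exclude the true effect with probability tending to one.*

The spurious effect is always of larger order than $n^{-1/2}$. For $s=n^{1/3}$ it exceeds $n^{-1/3}$. Section 4.2 gives a modular g-formula whose error is $O_P(r_n)$, so the order cannot be increased.

The mechanism is simple. Treatment slightly perturbs a marker $L$ of an unchangeable frailty, in a direction $\sigma(X)$ that depends on the baseline covariates. Conditioning on the marker creates a small apparent direct effect, which the g-formula should cancel with the effect of treatment on the marker. The outcomes reveal $\sigma$ clearly, so the hazard model finds the direct effect. Without the outcomes $\sigma$ cannot be located, and the confounder model cannot supply the cancelling term. Even copying the observed markers of the treated individuals recovers only half of it.

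The proof, in Appendix A.1, uses hazards close to zero and one. At moderate hazards, a frequentist could deliberately shift the fitted hazard to offset the error of the confounder model. The next result shows that Bayes' rule cannot do this.

Let $\mathcal R_n^\circ$ consist of the trials in $\mathcal R_n$ with $1/5\le\lambda_{2,P}\le4/5$.

**Assumption 4** (*Bayesian learning*). The hazard $\lambda_2$ is drawn from the posterior given by its Bernoulli likelihood and a prior $\Pi_2$ on $(0,1)$-valued functions, which may depend on $X_1,\ldots,X_n$. For some $\rho_n=o(r_n^{1/2})$, uniformly over $\mathcal R_n^\circ$,

$$
d_n(\lambda_1,0)+\|f-f_P\|_n+\|\operatorname{logit}\lambda_2-\operatorname{logit}\lambda_{2,P}\|_n=O_P(\rho_n),
$$

and $\Pi_2(\|\operatorname{logit}\lambda_2-\operatorname{logit}\lambda_{2,P}\|_n\le\rho_n)\ge e^{-n\rho_n^2}$ with probability tending to one.

**Theorem 2.** *Under Assumption 2, there is $c=c(\delta)>0$ such that every modular g-formula satisfying Assumption 4 has*

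$$
\liminf_{n\to\infty}\ \sup_{P\in\mathcal R_n^\circ}\mathbb E_P\,\Pi\{|\Delta-\Delta(P)|\ge c\,r_n\mid\mathcal O\}\ge\tfrac12 .
$$

Assumption 4 consists of a contraction rate and the usual prior mass condition. It does not restrict the form of the prior. The proof, in Appendix A.2, couples a trial of a harmful treatment with a trial of a beneficial one. It shows that, up to $o_P(r_n)$, the posterior never rates the harmful treatment as the worse of the two.

## 4 Bayesian inference with tree priors

### 4.1 Independent BART priors

We use the logit version of the prior of Chipman et al. (2010). The logit of each of $\lambda_1$, $\lambda_2$ and $(1+f)/2$ is a sum of a fixed number $J$ of independent trees in all of its arguments. A tree node at depth $d$ splits with probability $\tau(1+d)^{-\alpha}$ if a split is available, where $\tau\in(0,1)$ and $\alpha>0$.

The cut points for a baseline covariate are its observed values, and each remaining binary argument has one cut point. The variable and the cut point are chosen uniformly among those that earlier splits leave available. Leaf values are independent centered normal variables with a fixed variance.

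With separate models for the two periods, this is the BART-Cov specification of Chen et al. (2024). Adding the true joint scores changes nothing, because they are constant.

**Theorem 3.** *Give the three components independent BART priors.*

*(i) If Assumption 2 holds and $s\log^5p=o(n)$, then Assumption 3 holds, and hence so does the conclusion of Theorem 1.*

*(ii) There is a trial $P$ satisfying the sharp null, not depending on $n$, with $X$ uniform on $[0,1]$, such that along a subsequence of sample sizes*

$$
\Pi(\Delta\le-n^{-2/5}\mid\mathcal O)\to1\quad\text{in }P\text{-probability}.
$$

By part (ii), the BART g-formula is not even pointwise asymptotically valid in randomized trials. Under the conditions of part (i), Assumption 4 also holds once the prior for $\lambda_2$ is conditioned to take values in $[1/10,9/10]$. The proofs are in Appendices A.3 and A.4.

### 4.2 Model specification via a shared tree

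We now return to the general observational study of Section 2.1, with unknown treatment and censoring mechanisms. Consider all trees $\mathcal T$ on the baseline covariates whose cut points are observed values, and let $|\mathcal T|$ be the number of leaves. We take

$$
\Pi(\mathcal T)\propto(4np)^{-2|\mathcal T|}. \tag{4}
$$

Each leaf $j$ carries a law $\theta_j$ for the whole record $Z$. These laws are independent and uniform on the simplex. This is a multinomial Bayesian tree in the sense of Chipman et al. (1998), with the entire follow-up as its response.

For comparison, in a trial we may give each of $\lambda_1$, $\lambda_2$ and $(1+f)/2$ its own tree from (4). Each leaf then carries an independent uniform probability for every value of $w$. Under Assumption 2 this modular version satisfies Assumption 3, and $\Delta-\Delta(P)=O_P(r_n)$ uniformly over $\mathcal R_n$ (Appendix A.3). It therefore attains the order in Theorem 1.

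### 4.3 Posterior inference

Let $n_j$ count the individuals in leaf $j$, and let $n_{jz}$ count those with record $z$. A draw under the shared-tree prior takes three steps.

1. Draw $\mathcal T$ with probability proportional to $(4np)^{-2|\mathcal T|}\prod_j\{(M-1)!\prod_zn_{jz}!/(n_j+M-1)!\}$.
2. Draw each $\theta_j$ from the Dirichlet distribution with parameters $(1+n_{jz})_z$. Let $\theta(x)$ be the law attached to the leaf containing $x$.
3. Draw Bayesian bootstrap weights and set $\Psi=\sum_i\omega_i\Gamma\{\theta(X_i)\}$.

The same draw serves every strategy and horizon. We regard $\Psi$, $\psi(P)$ and $\phi_P$ as vectors indexed by $(g,t^*)$. Put $\gamma_n=s\log(np)/n$.

**Assumption 5** (*Tree approximation*). Some $\theta^*(x)$, constant on the leaves of a tree with at most $s$ leaves, satisfies $\mathbb E_P\,\mathrm{KL}\{\theta_P(X)\,\|\,\theta^*(X)\}\le\gamma_n$.

Let $\mathcal P_n$ be the class of laws satisfying Assumptions 1 and 5. The law of $X$ is unrestricted, no Markov condition is imposed, and the prior does not use $s$.

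**Theorem 4.** *Suppose that $s\log(np)=o(n^{1/2})$. Let $\widehat\psi=n^{-1}\sum_i\phi_P(X_i,Z_i)$ and $\Sigma_P=\operatorname{Var}_P(\phi_P)$. Under the shared-tree prior,*

$$
\sup_{P\in\mathcal P_n}\mathbb E_P\,d_{\mathrm{BL}}\Big[\mathcal L\{\sqrt n(\Psi-\widehat\psi)\mid\mathcal O\},\ \mathcal N(0,\Sigma_P)\Big]\to0,
$$

*where $d_{\mathrm{BL}}$ is the bounded Lipschitz distance. Consequently, equal-tailed credible intervals for a fixed linear combination of risks have asymptotically nominal coverage and efficient length. This holds uniformly over the laws in $\mathcal P_n$ at which the efficient variance of that combination is bounded away from zero.*

The proof is in Appendix A.5. The shared likelihood forces the tree to approximate both the joint scores and the counterfactual risks, so the leaf acts as an approximate longitudinal balancing score. The bias of a saturated g-formula within leaves is then a product of two approximation errors.

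For $\eta\le1/2$ we have $\mathcal R_n\subseteq\mathcal P_n$. When Assumption 2 holds and $s\log p=o(n^{1/2})$, Theorems 1 and 4 therefore apply to the same null trials. At those trials, separate trees from (4) give coverage tending to zero, and one common tree from (4) gives nominal coverage.

## 5 Discussion

In this article, we have separated two reasons why a g-formula can reject a true null. The classical one is misspecification, which flexible models address. The other is that the confounder model is fitted without knowing which of its features matter for the outcome. This second problem survives correct specification, randomization and exact knowledge of the scores. Under the conditions of Theorem 1, it can be removed only by letting the outcomes inform the confounder model.

The lower bounds are worst-case statements and do not measure the bias in any particular study. They concern implementations of the form (3) that learn the hazards. They do not cover a g-formula that discards the covariates and keeps only the true joint scores, which in a trial amounts to an unadjusted analysis.

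Theorem 4 leaves several directions open. Its leaf model is saturated, so $M$ grows exponentially with $T$, and continuous time-varying confounders are not covered. It concerns the exact posterior, and we have not studied Markov chain mixing or finite-sample performance. An extension to shared sums of trees would be the natural next step for practice.

## Appendix A. Proofs

Throughout, $n$ is large, and $C$ denotes constants that do not depend on $n$ or $P$.

### A.1 Proof of Theorem 1

Let $k=\lceil5/\delta\rceil$, and let $K$ be the largest power of two with $4^kK\le s$. The first $\log_2K$ coordinates divide $\{-1,1\}^p$ into $K\le n$ cells. Let $N$ be the number of $k$-subsets of the remaining coordinates, so that $n^4\le p^{4k/5}\le N\le p^k$. Put

$$
\epsilon=(K\log N/n)^{1/2}.
$$

The ratio $\epsilon/r_n$ lies between positive constants depending only on $\delta$. Also $\epsilon\to0$ and $n\epsilon^2\to\infty$.

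Let $\mu$ be the law of a random function $\sigma$ that equals $\pm\prod_{j\in S}x_j$ on each cell. The sign and the $k$-subset $S$ are uniform and independent, and are drawn independently across cells.

**Lemma 1.** *Let $\sigma\sim\mu$ and $|b|\le\epsilon$. Given $\sigma$, let $\mathcal D=(X_i,A_i,L_i)_{i\le n}$ come from a trial with uniform $X$ and $f_P(x,a)=ba\sigma(x)$. If $F\in[-1,1]^n$ is conditionally independent of $\sigma$ given $\mathcal D$, then*

$$
\mathbb E\Big[n^{-1}\sum_iF_i\{\sigma(X_i)-bA_iL_i\}\Big]^2\le3/n .
$$

*Proof.* We adapt the second-moment method for mixtures (Ingster and Suslina, 2003). Put $\xi_i=\sigma(X_i)-bA_iL_i$ and $\Lambda_i=1+bA_iL_i\sigma(X_i)$. Let $\mathbb E_0$ refer to the law under which the $L_i$ are independent fair signs. The likelihood ratio with respect to this law is $\prod_i\Lambda_i$.

We have $\mathbb E\xi_i^2\le1$ and the identity $\xi_i\Lambda_i=(1-b^2A_i)\sigma(X_i)$. Hence, for $i\ne j$,

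$$
|\mathbb E F_iF_j\xi_i\xi_j|\le\mathbb E|\mathbb E(\xi_i\xi_j\mid\mathcal D)|\le\mathbb E_0\Big|\int\sigma(X_i)\sigma(X_j)\prod_{m\ne i,j}\Lambda_m\,d\mu(\sigma)\Big|.
$$

By the Cauchy–Schwarz inequality, the square of the right side is at most

$$
\mathbb E\{\varrho^2(1+b^2\varrho/2)^{n-2}\}, \tag{5}
$$

where $\varrho=\mathbb E_X\{\sigma(X)\sigma'(X)\}$ for independent $\sigma,\sigma'\sim\mu$.

Distinct products of coordinates are orthogonal. Thus $\varrho=K^{-1}\sum_{m\le K}\zeta_m$, where the $\zeta_m$ are independent, take each of the values $\pm1$ with probability $1/(2N)$, and are zero otherwise. Since $\varrho^2\le K^{-1}\sum_m\zeta_m^2$ and $n\epsilon^2/(2K)=\frac12\log N$, expression (5) is at most

$$
\mathbb E\big(\zeta_1^2N^{\sum_m|\zeta_m|/2}\big)\le N^{-1/2}(1+N^{-1/2})^{K}\le4/n^2 .
$$

The diagonal terms contribute at most $1/n$ and the other terms at most $2/n$. ∎

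*The null trials.* Draw $\sigma_0$ and $\sigma_1$ independently from $\mu$. At baseline, each individual receives an outcome $Y\sim\mathrm{Bernoulli}(1/2)$ and a latent $R\sim\mathrm{Bernoulli}(\epsilon)$, independent of each other and of $X$. Treatment does not change $Y$, so the sharp null holds.

Let $U=1$ if $Y=1$ or $AR=1$, and let $U=-1$ otherwise. Set $L=\sigma_A(X)U$. Then

$$
f_P(x,a)=\epsilon a\sigma_1(x),\qquad \lambda_{2,P}(x,a,l,a_1)=\frac{\mathbf 1\{l=\sigma_a(x)\}}{1+\epsilon a}.
$$

Within each cell at most $2k$ further coordinates matter, so this trial belongs to $\mathcal R_n$.

*Replacing the hazards.* For $\lambda,\lambda'\in[0,1]$,

$$
|\lambda-\lambda'|\le(\sqrt\lambda-\sqrt{\lambda'})^2+2\sqrt{\lambda'}\,|\sqrt\lambda-\sqrt{\lambda'}|, \tag{6}
$$

and the same holds for $1-\lambda$ and $1-\lambda'$. Every true hazard is within $\epsilon$ of zero or one. The average absolute error of each fitted hazard is therefore $O(d_n^2+\epsilon^{1/2}d_n)=o_P(\epsilon)$, by Assumption 3.

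Replacing bootstrap weights by $1/n$ changes (3) by $O_P(n^{-1/2})$, because the summands are bounded. Thus

$$
\Delta=\frac{1+\beta_1}{2(1+\epsilon)}-\frac{1+\beta_0}2+o_P(\epsilon),\qquad \beta_a=n^{-1}\sum_if(X_i,a)\sigma_a(X_i).
$$

*Conclusion.* The second treatment is independent noise. By modularity, $f$ is therefore conditionally independent of $(\sigma_0,\sigma_1)$ given $\mathcal D$. Lemma 1 gives

$$
\beta_1\le\epsilon\,n^{-1}\sum_iA_i+O_P(n^{-1/2})=\epsilon/2+o_P(\epsilon).
$$

The function $\sigma_0$ is independent of $(\mathcal D,f)$. Lemma 1 with $b=0$, applied with artificial fair markers, gives $\beta_0=O_P(n^{-1/2})$.

Hence $\Delta\le-\epsilon/4+o_P(\epsilon)$. The probability that $\Delta>-\epsilon/5$ tends to zero on average over $(\sigma_0,\sigma_1)$. For each $n$, choose a pair at which it is no larger than the average. Markov's inequality completes the proof. ∎

### A.2 Proof of Theorem 2

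Keep $\epsilon$ and $\sigma\sim\mu$ from A.1. We may enlarge $\rho=\rho_n$ so that $\rho\ge\epsilon$, while keeping $\rho^2=o(\epsilon)$.

Write $w=(a_0,l,a_1)$, $\chi(w)=a_0+a_1-1$ and $\lambda^0(x,w)=1/2+l\sigma(x)/4$. Define $P^\pm\in\mathcal R_n^\circ$ by the confounder means and second-period hazards

$$
f^\pm(x,a)=\pm\epsilon a\sigma(x),\qquad \lambda^\pm=\lambda^0\mp\epsilon\chi/16 .
$$

Direct calculation gives $\Delta(P^\pm)=\pm\epsilon/8$. For a second-period hazard $Q$, put

$$
u_Q=\operatorname{logit}Q-\operatorname{logit}\lambda^0,\qquad |u_Q|_i=\max_w|u_Q(X_i,w)|,\qquad D(Q)=\frac1{2n}\sum_i\sum_w\chi(w)Q(X_i,w).
$$

*Step 1: the confounder model contributes nothing.* Let $Q$ be the draw of $\lambda_2$. Under either law, $\|f\|_n+\|u_Q\|_n=O_P(\rho)$, and $\lambda_1$ contributes $O_P(\rho^2)$ to (3). Also

$$
\tfrac12\sum_llQ(X_i,a,l,a)=\sigma(X_i)/4+O(|u_Q|_i).
$$

By Lemma 1, $n^{-1}\sum_if(X_i,a)\sigma(X_i)=O_P(\epsilon\rho+n^{-1/2})$ for both values of $a$. Substituting in (3) gives

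$$
\Delta=D(Q)+o_P(\epsilon). \tag{7}
$$

*Step 2: coupling the posteriors.* Condition on $\sigma$ and the $X_i$, which both trials share. Let $P_i^\pm$ be the two laws of $Z_i=(W_i,Y_i)$. They differ by $O(\epsilon)$ in total variation, and their sixteen point masses are bounded away from zero.

Couple them maximally, independently over $i$. Given either of $Z_i^+$ and $Z_i^-$, the other differs from it with probability at most $C\epsilon$. Given the two samples, run the procedure independently on each, obtaining $(Q^\pm,\Delta^\pm)$.

Let $\ell_{Q,i}(z)$ be the Bernoulli log likelihood ratio of $Q$ to $\lambda^0$ at $X_i$. It satisfies

$$
|\ell_{Q,i}|\le|u_Q|_i,\qquad|\ell_{Q,i}-(y-\lambda^0)u_Q|\le u_Q^2/8. \tag{8}
$$

Put $S(Q)=\sum_i\{\ell_{Q,i}(Z_i^+)-\ell_{Q,i}(Z_i^-)\}$. The density of the first posterior with respect to the second is proportional to $e^S$. Hence $\exp\{S(Q^-)-S(Q^+)\}$ has conditional mean one given the samples, and

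$$
S(Q^+)-S(Q^-)\ge-O_P(1). \tag{9}
$$

*Step 3: replacing $S$ by its mean.* We claim that, at both $Q=Q^+$ and $Q=Q^-$,

$$
S(Q)=\sum_i(P_i^+-P_i^-)\ell_{Q,i}+o_P(n\epsilon^2). \tag{10}
$$

By symmetry it suffices to treat $Q^+$. For fixed $Q$, let $b_{Q,i}(z)$ be the conditional mean of the $i$th summand of $S(Q)$ given $Z_i^+=z$. Then $|b_{Q,i}|\le C\epsilon|u_Q|_i$, and the conditional variance is at most $C\epsilon|u_Q|_i^2$. Given the first sample, $Q^+$ is independent of the second. Thus

$$
S(Q^+)=\sum_ib_{Q^+,i}(Z_i^+)+O_P\{(n\epsilon\rho^2)^{1/2}\}.
$$

Let $P_i^Q$ be $P_i^+$ with its hazard replaced by $Q$, and let $m=\int\prod_i(dP_i^Q/dP_i^+)\,d\Pi_2(Q)$. Apply Jensen's inequality on the prior ball of Assumption 4, together with the expansion (8) around $\lambda^+$. This bounds $\log m$ below by $-9n\rho^2/8$ plus a centered variable of variance at most $n\rho^2$. So $m\ge e^{-2n\rho^2}$ with probability tending to one.

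For any measurable set $\mathcal E$, Bayes' formula now gives

$$
\mathbb P\{(Q^+,Z^+)\in\mathcal E\}\le o(1)+e^{2n\rho^2}\sup_Q\Big(\bigotimes_iP_i^Q\Big)\{z:(Q,z)\in\mathcal E\}. \tag{11}
$$

Fix $B$, and consider $Q$ with $\|u_Q\|_n\le B\rho$. Then

$$
\sum_i|(P_i^Q-P_i^+)b_{Q,i}|\le C\epsilon\sum_i|u_Q|_i(|u_Q|_i+\epsilon)\le C_Bn\epsilon\rho^2.
$$

By Hoeffding's inequality under $\bigotimes_iP_i^Q$, the sum $\sum_ib_{Q,i}(Z_i)$ deviates from its mean by more than $tn\epsilon\rho^2$ with probability at most $2\exp(-t^2n\rho^2/C_B)$. Taking $t$ large in (11), and then letting $B$ increase, shows that

$$
\sum_i\{b_{Q^+,i}(Z_i^+)-P_i^+b_{Q^+,i}\}=O_P(n\epsilon\rho^2).
$$

Since $P_i^+b_{Q,i}=(P_i^+-P_i^-)\ell_{Q,i}$, $\rho^2=o(\epsilon)$ and $n\epsilon^2\to\infty$, this proves (10).

*Step 4: computing the mean.* Each $w$ has probability $\{1+O(\epsilon)\}/8$. By (8),

$$
(P_i^+-P_i^-)\ell_{Q,i}=-\frac\epsilon{64}\sum_w\chi(w)u_Q(X_i,w)+O(\epsilon^2|u_Q|_i+\epsilon|u_Q|_i^2).
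$$

Because $\lambda^0(1-\lambda^0)=3/16$, we have $u_Q=\frac{16}3(Q-\lambda^0)+O(u_Q^2)$. Also $\sum_w\chi\lambda^0=0$. Hence (10) becomes

$$
S(Q^\pm)=-n\epsilon D(Q^\pm)/6+o_P(n\epsilon^2).
$$

Together with (7) and (9), this gives $\Delta^+-\Delta^-\le o_P(\epsilon)$. The true difference is $\epsilon/4$. With probability tending to one, at least one of the two draws therefore errs by $\epsilon/9$ or more. The two error probabilities, averaged over $\sigma$, sum to at least $1-o(1)$. ∎

### A.3 Contraction of the tree priors

Write $h^2(\theta,\theta')=\sum_z\{\sqrt{\theta(z)}-\sqrt{\theta'(z)}\}^2$. The following is a version of the standard contraction argument (Ghosal and van der Vaart, 2007). We apply it conditionally on the $X_i$.

**Lemma 2.** *Let $Z_i\sim\theta_{0i}$ be independent and finite-valued. Let $\Pi$ be a prior on $\theta=(\theta_i)_{i\le n}$, and put $H^2(\theta)=\sum_ih^2(\theta_i,\theta_{0i})$. Suppose that $\kappa'\ge\kappa\to\infty$ and that the following hold.*

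*(a) $\Pi\{\sum_i\mathrm{KL}(\theta_{0i}\|\theta_i)\le\kappa\}\ge e^{-\kappa}$.*

*(b) For each fixed $t$ there are a set $\Theta_t$ of prior mass at least $1-e^{-t\kappa}$ and a list of $e^{O(\kappa')}$ parameters. Every $\theta\in\Theta_t$ has a listed $\theta'$ with $\theta_i(z)\le e^{1/n}\theta_i'(z)$ for all $i$ and $z$.*

*Then a posterior draw lies in $\Theta_t$ with probability at least $1-6/t-o(1)$, and $H^2(\theta)=O_P(\kappa')$.*

*Proof.* Let $\Lambda(\theta)$ be the likelihood ratio to the truth, and let $m=\int\Lambda\,d\Pi$. Jensen's inequality gives $\mathbb E(-\log m)\le2\kappa$. Also $\mathbb E(\log m)_+\le\mathbb Em\le1$. Thus $m\ge e^{-t\kappa/2}$ with probability at least $1-6/t$. The integral of $\Lambda$ outside $\Theta_t$ has mean at most $e^{-t\kappa}$, which gives the first claim.

For a pair as in (b), $\Lambda(\theta)\le e\Lambda(\theta')$ and $|H(\theta)-H(\theta')|\le\sqrt2$. Moreover $\mathbb E\Lambda(\theta')^{1/2}\le e^{-H^2(\theta')/2}$. For large $B$, a union bound shows that, with probability tending to one, $\Lambda(\theta')\le e^{-B\kappa'/2}$ for all listed $\theta'$ with $H^2(\theta')\ge B\kappa'$. Take $B>t$, divide by $m$, and then let $t$ increase. ∎

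A tree with arbitrary cut points can be reproduced at the sample points by a tree with observed cut points and no more leaves. With $p$ variables there are at most $(4np)^{j-1}$ such trees with $j$ leaves.

*The shared tree.* Under (4), $\Pi(\mathcal T)\ge(4np)^{-2|\mathcal T|}$ and $\Pi(|\mathcal T|=j)\le(4np)^{1-j}$. For any law $\theta^*$, the set $\{\theta\ge(1-1/n)\theta^*\}$ has uniform mass $n^{1-M}$.

By Assumption 5 and Markov's inequality, $\sum_i\mathrm{KL}\{\theta_P(X_i)\|\theta^*(X_i)\}=O_P(n\gamma_n)$. So (a) holds with $\kappa$ a constant multiple of $n\gamma_n$, outside a set of designs of arbitrarily small probability.

For (b), keep the trees with at most $C_ts$ leaves. Replace each leaf law by the normalization of $(\lceil Mn\theta_j(z)\rceil)_z$, which leaves at most $(Mn+1)^M$ choices per leaf. Hence $\kappa'=\kappa$ is admissible, and

$$
|\mathcal T|=O_P(s),\qquad\sum_ih^2\{\theta(X_i),\theta_P(X_i)\}=O_P(n\gamma_n). \tag{12}
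$$

*Separate trees.* For one Bernoulli component in a trial, let $\theta_i$ be the true law of $w$ given $X_i$, multiplied by the modeled Bernoulli law. The first factor cancels from the posterior. It is at least $1/16$ when $|f_P|\le1/2$, so $nd_n^2\le16H^2$.

The preceding verification, applied to each leaf probability, gives $d_n=O_P(r_n)$ for all three components under Assumption 2. Since $G$ is Lipschitz in the components, the claims at the end of Section 4.2 follow.

*BART.* Suppose that $|f_P|\le1/2$ and that the true component is a tree in $(x,w)$ with $S\le n$ leaves. We show that

$$
d_n^2=O_P\{S\log^3(np)/n\}. \tag{13}
$$

The first tree takes the required shape, and the others have no split, with probability at least $e^{-CS\log(np)}$. Truncate the true logits at $\pm\log n$. With probability at least $e^{-CS\log^2n}$, every leaf value is within $1/(Jn)$ of its target, which is zero for the unsplit trees. The total Kullback–Leibler divergence is then at most 2. This gives (a) with $\kappa=CS\log^2(np)$.

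Beyond a fixed depth the splitting probability is below $1/4$. Comparison with a subcritical branching process shows that tree sizes have exponential tails. For (b) we may therefore keep the forests with at most $C_t\kappa$ leaves, all with values in $[-\kappa,\kappa]$. Rounding these values to multiples of $1/(Jn)$ gives a list with $\kappa'=\kappa\log(np)$. This proves (13).

Conditioning the prior on a set that contains the ball used for (a) preserves (a), and multiplies other prior masses by at most $e^\kappa$. So (13) holds over $\mathcal R_n^\circ$ for the prior conditioned on $[1/10,9/10]$. On that range the Hellinger and logit distances are equivalent. With $\rho_n^2=Cs\log^3(np)/n$, this verifies the claim about Assumption 4 in Section 4.1.

### A.4 Proof of Theorem 3

*Part (i).* Apply (13) with $S\le8s$. Since $\log n=O(\log p)$, the condition $s\log^5p=o(n)$ gives $d_n^2=o_P(r_n)$.

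*Part (ii).* Choose integers with $n_1=10$ and $\log n_{j+1}\ge2n_j^2$. Take consecutive intervals $I_j\subset[0,1]$ of length $m_j=1/\log n_j$, and divide $I_j$ into $K_j=\lceil n_j^{1/2}\rceil$ equal cells.

On $I_j$, let $b(x)=b_j=n_j^{-3/8}$, and let $\sigma(x)$ take an independent random sign on each cell. Outside these intervals set $(b,\sigma)=(0,1)$.

Generate $Y$ at baseline with mean $\{1+b(X)\}/2$, and set $L=(2Y-1)\sigma(X)^A$. The sharp null holds, and

$$
f_P(x,a)=b(x)\sigma(x)^a,\qquad\lambda_{2,P}(x,a,l,a_1)=\mathbf 1\{l=\sigma(x)^a\}.
$$

Fix $n=n_j$. The later intervals have total length at most $n^{-2}$. Setting $(b,\sigma)=(0,1)$ on them changes the law of the sample by at most $1/n$, so we may do so. The hazards are then zero–one trees with $O(n^{1/2})$ leaves. By (6) and (13),

$$
\Delta=\frac1{2n}\sum_i\{f(X_i,1)\sigma(X_i)-f(X_i,0)\}+O_P(n^{-1/2}\log^3n). \tag{14}
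$$

Condition on the signs in the earlier intervals. Let $\tilde f$ equal $f_P$, except that $\tilde f(x,1)=0$ on $I_j$. This is a tree with $O(1+\sum_{i<j}K_i)=O(\log n)$ leaves. If the confounder data came from $\tilde f$, then (13) would give

$$
\|f-\tilde f\|_n=O_P(n^{-1/2}\log^2n). \tag{15}
$$

Average the actual law of those data over the signs on $I_j$. Let $\varrho$ be a mean of $K_j$ independent signs. The likelihood ratio of this mixture to the law under $\tilde f$ has second moment

$$
\mathbb E(1+m_jb_j^2\varrho/2)^n\le\exp\{n^2m_j^2b_j^4/(8K_j)\}\le\exp(m_j^2/8)\to1 .
$$

The total variation distance therefore tends to zero, and (15) also holds under the mixture.

Substitute $\tilde f$ into (14). The terms outside $I_j$ cancel, leaving

$$
\Delta=-\{1+o_P(1)\}\,m_jb_j/2=-\{1+o_P(1)\}\frac{n^{-3/8}}{2\log n}.
$$

Let $\pi_j(\sigma)$ be the probability that $\Delta>-n_j^{-2/5}$ at sample size $n_j$. We have shown that $\mathbb E\pi_j(\sigma)\to0$. By Fatou's lemma, $\liminf_j\pi_j(\sigma)=0$ for almost every $\sigma$. Any such $\sigma$ defines the required law. ∎

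### A.5 Proof of Theorem 4

There are finitely many pairs $(g,t^*)$, so we may bound remainders for one pair at a time. We first bound the usual doubly robust remainder in Hellinger distance. No lower bound on confounder or event probabilities is needed.

**Lemma 3.** *If all scores of $\theta$ are at least $\eta$, then every law $\theta'$ satisfies*

$$
|\Gamma(\theta')-\theta'\phi_\theta|\le Ch^2(\theta,\theta').
$$

*If the scores of $\theta'$ are also at least $\eta$, then $\theta'(\phi_\theta-\phi_{\theta'})^2\le Ch^2(\theta,\theta')$.*

*Proof.* Write $h=h(\theta,\theta')$, and use primes for quantities computed from $\theta'$. For every event $B$,

$$
\theta'(B)\,\|\theta'(\cdot\mid B)-\theta(\cdot\mid B)\|_1^2\le16h^2 .
$$

To see this, put $a=\sqrt\theta\,\mathbf 1_B$ and $a'=\sqrt{\theta'}\,\mathbf 1_B$. In Euclidean norm, $|a'|\,\big|a'/|a'|-a/|a|\big|\le2|a'-a|$, and the $L_1$ distance is at most twice the Hellinger distance. If either vector vanishes, the inequality holds with any unit vector as its direction.

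Taking $B=v$ and $B=v^*$, and using (1), gives

$$
\theta'(v)(e_v'-e_v)^2\le Ch^2,\qquad\theta'(v^*)(V_v'-V_v)^2\le2\sum_u\theta'(u)(V_u'-V_u)^2+Ch^2 .
$$

Also $\eta^2\le e_v^2\le2e_v'+2(e_v-e_v')^2$ and $|V_v'-V_v|\le1$. Backward induction therefore yields

$$
\theta'(v)\{(e_v'-e_v)^2+(V_v'-V_v)^2\}\le Ch^2\quad\text{for every node }v. \tag{16}
$$

Let $R_v=\theta'(v)V_v'-\theta'\phi_v$, which vanishes at terminal children. By (2),

$$
R_v=e_v^{-1}\Big\{\theta'(v)(V_v'-V_v)(e_v-e_v')+\sum_uR_u\Big\}.
$$

With (16), this gives $|R_o|\le Ch^2$, which is the first claim.

When the scores are at least $\eta$, the value $\phi_\theta(z)$ is a bounded Lipschitz function of the pairs $(e_v,V_v)$ at the nodes containing $z$. The second claim then follows from (16). ∎

*Step 1: a reference law in each leaf.* Write $\theta_{0i}=\theta_P(X_i)$. For a tree $\mathcal T$, let $\bar\theta_i$ be the average of the $\theta_{0m}$ over the individuals $m$ in the same leaf as $i$. Its scores are at least $\eta$, because the constraints $\theta(v^*)\ge\eta\theta(v)$ are linear.

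For the posterior tree, convexity of $h^2$, the triangle inequality and (12) give

$$
\sum_ih^2\{\theta(X_i),\bar\theta_i\}+\sum_ih^2(\bar\theta_i,\theta_{0i})=O_P(n\gamma_n). \tag{17}
$$

The weights $\omega_i$ are independent of these quantities and have mean $1/n$. By Lemma 3,

$$
\Psi=\sum_i\omega_i\,\theta(X_i)\phi_{\bar\theta_i}+O_P(\gamma_n). \tag{18}
$$

*Step 2: merging the Dirichlet draws.* Only nonempty leaves matter. Let $E_i$ and $E_{jz}$ be independent standard exponential variables, independent of the data and the tree. Put $S_j=\sum_{i\in j}E_i+\sum_zE_{jz}$. We can realize the leaf laws as

$$
\theta_j(z)=S_j^{-1}\Big\{E_{jz}+\sum_{i\in j}E_i\mathbf 1(Z_i=z)\Big\},
$$

and $\theta_j$ is independent of $S_j$ given the data and the tree.

Multiply $S_j$ by an independent $\mathrm{Beta}(n_j,M)$ variable to obtain $\tilde S_j$. The $\tilde S_j$ are independent $\mathrm{Gamma}(n_j)$ variables and are independent of the leaf laws. Hence the ratios $\tilde S_j/\sum_m\tilde S_m$ can serve as the leaf totals of the weights $\omega_i$.

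Both $S_j-\tilde S_j$ and $S_j-\sum_{i\in j}E_i$ are nonnegative with mean $M$. There are $O_P(s)$ leaves, and the functions $\phi_{\bar\theta_i}$ are bounded. With $\tilde\omega_i=E_i/\sum_mE_m$, equation (18) becomes

$$
\Psi=\sum_i\tilde\omega_i\phi_{\bar\theta_i}(Z_i)+O_P(\gamma_n).
$$

*Step 3: removing the tree.* Put $\nu_i=\phi_{\bar\theta_i}(Z_i)-\phi_{\theta_{0i}}(Z_i)$. Condition on the $X_i$ and fix $B$. Consider the trees with at most $Bs$ leaves and $\sum_ih^2(\bar\theta_i,\theta_{0i})\le Bn\gamma_n$. This family does not depend on the $Z_i$, and it has $e^{O(n\gamma_n)}$ members.

For each member, the $\nu_i$ are independent and bounded. Lemma 3 gives

$$
\sum_i(|\mathbb E\nu_i|+\mathbb E\nu_i^2)\le CBn\gamma_n .
$$

Bernstein's inequality and a union bound show that $|\sum_i\nu_i|+\sum_i\nu_i^2=O_P(n\gamma_n)$ simultaneously over the family. By (12) and (17), the same bound holds for the posterior tree.

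Given the data and that tree, $\sum_i\tilde\omega_i\nu_i$ has mean $n^{-1}\sum_i\nu_i$ and variance at most $n^{-2}\sum_i\nu_i^2$. It is therefore $O_P(\gamma_n)$. Uniformly over $\mathcal P_n$,

$$
\Psi=\sum_i\tilde\omega_i\phi_P(X_i,Z_i)+O_P(\gamma_n). \tag{19}
$$

*Step 4: the limit.* Since $\gamma_n=o(n^{-1/2})$, equation (19) gives

$$
\sqrt n(\Psi-\widehat\psi)=\frac n{\sum_mE_m}\,n^{-1/2}\sum_i(E_i-1)\{\phi_P(X_i,Z_i)-\widehat\psi\}+o_P(1).
$$

The vectors $\phi_P$ are uniformly bounded, so their sample covariance differs from $\Sigma_P$ by $o_P(1)$. Any sequence of laws has a subsequence along which $\Sigma_P$ converges. Along it, the Lindeberg theorem applied conditionally on the data gives the stated normal limit. This proves the uniform convergence.

The same theorem shows that $\sqrt n\{\widehat\psi-\psi(P)\}$ has the same limit. When the limiting variance of a linear combination is positive, its posterior quantiles converge. This gives the claims about coverage and length. ∎

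## References

Bang, H. and Robins, J. M. (2005). Doubly robust estimation in missing data and causal inference models. *Biometrics* 61.

Belloni, A., Chernozhukov, V. and Hansen, C. (2014). Inference on treatment effects after selection among high-dimensional controls. *Review of Economic Studies* 81.

Bickel, P. J. and Ritov, Y. (2003). Nonparametric estimators which can be "plugged-in". *Annals of Statistics* 31.

Breunig, C., Liu, R. and Yu, Z. (2025). Robust semiparametric inference for Bayesian additive regression trees. arXiv:2509.24634.

Castillo, I. and Rousseau, J. (2015). A Bernstein–von Mises theorem for smooth functionals in semiparametric models. *Annals of Statistics* 43.

Chen, X., Hu, L. and Li, F. (2024). A flexible Bayesian g-formula for causal survival analyses with time-dependent confounding. arXiv:2402.02306.

Chipman, H. A., George, E. I. and McCulloch, R. E. (1998). Bayesian CART model search. *Journal of the American Statistical Association* 93.

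Chipman, H. A., George, E. I. and McCulloch, R. E. (2010). BART: Bayesian additive regression trees. *Annals of Applied Statistics* 4.

Ghosal, S. and van der Vaart, A. (2007). Convergence rates of posterior distributions for noniid observations. *Annals of Statistics* 35.

Hahn, P. R., Murray, J. S. and Carvalho, C. M. (2020). Bayesian regression tree models for causal inference: regularization, confounding, and heterogeneous effects. *Bayesian Analysis* 15.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Keil, A. P., Daza, E. J., Engel, S. M., Buckley, J. P. and Edwards, J. K. (2018). A Bayesian approach to the g-formula. *Statistical Methods in Medical Research* 27.

Linero, A. R. (2024). In nonparametric and high-dimensional models, Bayesian ignorability is an informative prior. *Journal of the American Statistical Association* 119.

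Linero, A. R., Sinha, D. and Lipsitz, S. R. (2020). Semiparametric mixed-scale models using shared Bayesian forests. *Biometrics* 76.

Linero, A. R. and Zhang, Q. (2025). Mediation analysis using Bayesian tree ensembles. *Psychological Methods*.

McGrath, S., Young, J. G. and Hernán, M. A. (2022). Revisiting the g-null paradox. *Epidemiology* 33.

Ray, K. and van der Vaart, A. (2020). Semiparametric Bayesian causal inference. *Annals of Statistics* 48.

Ritov, Y., Bickel, P. J., Gamst, A. C. and Kleijn, B. J. K. (2014). The Bayesian analysis of complex, high-dimensional models: can it be CODA? *Statistical Science* 29.

Robins, J. M. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. *Mathematical Modelling* 7.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* 16.

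Robins, J. M. and Wasserman, L. (1997). Estimation of effects of sequential treatments by reparameterizing directed acyclic graphs. *Proceedings of the Thirteenth Conference on Uncertainty in Artificial Intelligence*.

Ročková, V. (2020). On semi-parametric inference for BART. *Proceedings of the 37th International Conference on Machine Learning*.

Rubin, D. B. (1981). The Bayesian bootstrap. *Annals of Statistics* 9.

Schmidt, T. M. and Wikle, N. B. (2026). Calibrated Bayesian inference for stochastic intervention effects. arXiv:2608.02924.

Wang, C., Parmigiani, G. and Dominici, F. (2012). Bayesian effect estimation accounting for adjustment uncertainty. *Biometrics* 68.

Yiu, A., Fong, E., Holmes, C. and Rousseau, J. (2025). Semiparametric posterior corrections. *Journal of the Royal Statistical Society, Series B*.
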